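\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\minimise}{minimise}

\title{Convergence of an adaptive exact penalty method for optimal control problems without smoothness and strong
compactness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A new convergence analysis is given for Dolgopolik's boosted steering exact penalty DCA for optimal control problems
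with DC (Difference-of-Convex functions) data. The known convergence theorem requires differentiable dynamics,
differentiable concave parts of the state constraints, and a bounded penalty parameter. It concerns only strong limit
points, which need not exist. We prove the theorem for fully nonsmooth data. When the unpenalised constraints are convex
control and endpoint constraints, we extend it to relaxed (Young measure) limit points, which every bounded sequence of
iterates has. We also prove that the unmodified method keeps its penalty parameter bounded under regularity conditions
on the constraints and a relative accuracy condition on the subproblems. Examples show that weak limit points can be
noncritical, and that the penalty parameter can diverge without the accuracy condition or in the presence of pure state
constraints.
\end{abstract}

\section{Introduction}

The controls generated by a method for a continuous-time optimal control problem may oscillate faster and faster, so
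that a theorem about their strong limit points can be empty. Williamson and Polak~\cite{WilliamsonPolak} therefore
proposed to study accumulation points in the sense of relaxed controls. Exact penalty methods with automatic adjustment
of the penalty parameter were developed by Mayne and Polak~\cite{MaynePolak} and Pytlak and Vinter~\cite{PytlakVinter},
and weak limit points of sequential convex programming for control-affine systems were analysed by Bonalli et
al.~\cite{BonalliLewPavone}. These works deal with smooth data.

For nonsmooth problems with a known DC structure, Dolgopolik~\cite{D} introduced the boosted steering exact penalty DCA
(B-STEP-DCA). It combines the DCA of Pham Dinh and Le Thi~\cite{PhamDinhLeThi}, the steering rules of Byrd et
al.~\cite{ByrdNocedalWaltz}, and a nonmonotone line search. Its convex subproblems are solved with accuracy
$\varepsilon_k$. Let the line search tolerances be summable, the controls be bounded in $L^\infty$, and
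$\varepsilon^* = \limsup \varepsilon_k < \infty$. The main result \cite[Thm.~4]{D} states that all limit points of the
iterates in the norm of $W^{1,1} \times L^1$ are generalised $\varepsilon^*$-critical, provided that
\begin{itemize}
\item[(a)] both DC components of the dynamics and the concave parts of the state constraints are differentiable;
\item[(b)] the penalty parameters are bounded.
\end{itemize}
Assumption (a) is imposed because the subgradients converge only weakly, while the pointwise maxima in the penalty
function are not weakly continuous. It fails for the numerical example of \cite{D} itself. Finding conditions that
guarantee (b) is posed in \cite[Sect.~6]{D} as an open problem.

The closest other results known to us do not settle these questions. Khanh et al.~\cite[Thm.~3.5]{Khanh} prove
criticality of strong limit points of an inexact DCA in Hilbert spaces. There the subgradient enters the subproblem
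linearly, so the difficulty behind (a) does not arise. Boundedness of the penalty parameter of DCA-type methods was
proved by Dolgopolik~\cite{D_finite} and Ye et al.~\cite{Ye} in finite dimensions and without penalised equality
constraints. The dynamics of a control system is an infinite dimensional equality constraint.

Our goal is to strengthen \cite[Thm.~4]{D} without changing the method. The main result, Theorem~\ref{thrm:Main},
removes assumption (a) and puts nothing in its place. The subgradients certifying criticality are obtained from a
minimax theorem, since weak limits of the computed ones can fail to certify it. If the unpenalised constraints are
convex control and endpoint constraints, the theorem also covers relaxed limit points, whose existence follows from
boundedness of the iterates alone. Theorem~\ref{thrm:Controls} deduces strong compactness of the controls for a class of
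control-affine problems. Theorem~\ref{thrm:Bounded} gives conditions under which (b) holds.

The problem is stated in Section~\ref{sect:Problem}. Section~\ref{sect:Optimality} extends criticality to relaxed
processes and shows that it survives passage to the limit. The method is recalled in Section~\ref{sect:Method} and
analysed in Section~\ref{sect:Convergence}. Section~\ref{sect:Examples} contains examples delimiting the results.

\section{Problem formulation}
\label{sect:Problem}

Put $X = W^{1,\infty}([0,T];\mathbb{R}^n) \times L^\infty([0,T];\mathbb{R}^m)$, and let $X_0 \subseteq X$ be a nonempty
convex set that is closed in the topology of $W^{1,1} \times L^1$. We write $z = (x,u)$, $e(x) = (x(0),x(T))$, and
$[a]_+ = \max\{0,a\}$. The problem under consideration is
\begin{align*}
  &\minimise_{(x,u) \in X_0} \enspace J(x,u) = \int_0^T F_0(x(t),u(t),t)\,dt + f_0(e(x)) \\
  &\text{subject to} \enspace \dot{x}(t) = F(x(t),u(t),t), \quad \Xi_s(x(t),u(t),t) \le 0, \enspace s \in \mathcal{M},
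  \quad \text{for a.e. } t, \tag{$\mathcal{P}$} \\
  &\phantom{\text{subject to}} \enspace f_i(e(x)) \le 0, \enspace i \in \mathcal{I}, \qquad
  f_j(e(x)) = 0, \enspace j \in \mathcal{E}.
\end{align*}
The index sets are finite and may be empty. We are given decompositions $F_i = G_i - H_i$, $0 \le i \le n$,
$\Xi_s = p_s - q_s$, and $f_i = g_i - h_i$, in which $G_i,H_i,p_s,q_s$ are convex in $(x,u)$ and $g_i,h_i$ are finite
convex functions. We call a function of $(x,u,t)$ \emph{locally bounded} if it is bounded on
$\{|x|+|u| \le R\} \times [0,T]$ for each $R$. The following part of \cite[Assumption~1]{D} is in force throughout.

\begin{assumption}
The functions $G_i,H_i,p_s,q_s$ are locally bounded Carath\'{e}odory functions.
\end{assumption}

By convexity these functions are Lipschitz continuous in $(x,u)$ on bounded sets, uniformly in $t$. We use this fact
without further comment and usually omit the argument $t$.

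\begin{definition}
The set $X_0$ is \emph{standard} if $X_0 = \{(x,u) \in X \mid e(x) \in C, \ u(t) \in U \text{ a.e.}\}$ for some closed
convex sets $C \subseteq \mathbb{R}^{2n}$ and $U \subseteq \mathbb{R}^m$. In particular, $X_0 = X$ is standard.
\end{definition}

To vary a trajectory without moving its endpoints we use the operator
\[
  (Pr)(t) = \int_0^t r(s)\,ds - \frac{t}{T}\int_0^T r(s)\,ds, \qquad r \in L^\infty([0,T];\mathbb{R}^n).
\]
One has $e(Pr) = 0$. The quantity $\|Pr\|_\infty + \|\frac{d}{dt}Pr - r\|_\infty$ is at most $(2+1/T)\|r\|_1$, and it
tends to zero along every sequence that converges to zero weakly${}^*$ in $L^\infty$.

\section{Optimality conditions}
\label{sect:Optimality}

\subsection{Relaxed processes}

A \emph{relaxed control} is a measurable family $\mu = (\mu_t)_{t \in [0,T]}$ of probability measures concentrated on a
common ball of $\mathbb{R}^m$. We identify it with the measure $d\mu = \mu_t(du)\,dt$ and write
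$\overline{\chi}(t) = \int \chi(t,u)\,\mu_t(du)$. A sequence $\{u_k\}$ bounded in $L^\infty$ \emph{generates} $\mu$ if
$\int_0^T \chi(t,u_k(t))\,dt \to \int \chi\,d\mu$ for all bounded Carath\'{e}odory functions $\chi$.

By the fundamental theorem on Young measures (Ball~\cite{Ball}), every bounded sequence in $L^\infty$ has a subsequence
generating some $\mu$. If the sequence takes values in a closed set $U$, then $\mu_t(U) = 1$ a.e. Moreover, $\mu_t$ is
the Dirac measure at $u(t)$ for a.e.\ $t$ if and only if the subsequence converges to $u$ in $L^1$. We also need the
following consequence of Lusin's theorem and the continuity of the projection onto a closed convex set $U$:
\begin{itemize}
\item[(D)] every $U$-valued $v \in L^\infty(\mu;\mathbb{R}^m)$ is the $\mu$-a.e.\ limit of a uniformly bounded sequence
of continuous maps $[0,T] \times \mathbb{R}^m \to U$.
\end{itemize}

\begin{definition}
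A \emph{relaxed process} is a pair $w = (x,\mu)$, where $x \colon [0,T] \to \mathbb{R}^n$ has finite pointwise variation
and $\mu$ is a relaxed control. A sequence $z_k = (x_k,u_k) \in X$ \emph{converges} to $w$ if it is bounded in
$L^\infty$, $x_k(t) \to x(t)$ for every $t$, and $\{u_k\}$ generates $\mu$. Limits of subsequences in this sense are
called \emph{relaxed limit points}.
\end{definition}

Elements of $X$ are regarded as relaxed processes with Dirac measures $\mu_t$. Evaluating the integrands at $(x(t),u,t)$
and the functions $f_i$ at $e(x)$, put $J(w) = \int F_0\,d\mu + f_0$,
\[
  \varphi(w) = \sum_{i=1}^n \Var\Big(x_i - \int_0^{\cdot} \overline{F_i}\,dt\Big)
  + \sum_{s \in \mathcal{M}} \int [\Xi_s]_+\,d\mu + \sum_{i \in \mathcal{I}} [f_i]_+ + \sum_{j \in \mathcal{E}} |f_j|,
\]
and $\Phi_c = J + c\varphi$. On $X$ the variations equal $\|\dot{x}_i - F_i\|_1$, so $\Phi_c$ is the $L_1$ penalty
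function of \cite{D}. We call $w$ \emph{feasible} if $\varphi(w) = 0$. In this case $x$ is Lipschitz continuous and
solves the relaxed equation $\dot{x} = \overline{F}$.

Let $z_k \to w$, and let $\chi$ be a locally bounded Carath\'{e}odory function. For a.e.\ $t$ one has
$\chi(x_k(t),\cdot,t) \to \chi(x(t),\cdot,t)$ uniformly on balls. Hence
\begin{equation} \label{eq:Young}
  \chi(z_k(\cdot),\cdot) \to \int \chi(x(\cdot),u,\cdot)\,\mu_{(\cdot)}(du) \quad \text{weakly${}^*$ in } L^\infty.
\end{equation}
Since the variation is lower semicontinuous under pointwise convergence, it follows that
\begin{equation} \label{eq:lsc}
  J(w) = \lim_{k \to \infty} J(z_k), \qquad \varphi(w) \le \liminf_{k \to \infty} \varphi(z_k).
\end{equation}

\subsection{Convex majorants and criticality}

Let $\mathcal{B}$ be the list of the functions that the method linearises: the integrands $H_0,\ldots,H_n$,
$G_1,\ldots,G_n$, $q_s$, and the endpoint functions $h_i$, $i \in \{0\} \cup \mathcal{I} \cup \mathcal{E}$, and $g_j$,
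$j \in \mathcal{E}$. Fix $w = (x,\mu)$. A \emph{trial pair} is $z = (y,v)$ with $y \in W^{1,\infty}$ and
$v \in L^\infty(\mu;\mathbb{R}^m)$. For an integrand, the \emph{base point} is $\zeta = (x(t),u)$ and the \emph{trial
point} is $\zeta' = (y(t),v(t,u))$. For an endpoint function, $\zeta = e(x)$ and $\zeta' = e(y)$.

A \emph{collection of subgradients} at $w$ is a family $V = (V_b)_{b \in \mathcal{B}}$ with
$V_b \in \partial b(\zeta)$. For integrands, $V_b$ is a measurable function of $(t,u)$ and the inclusion holds
$\mu$-a.e. Define the linearisation errors
\[
  B_b = b(\zeta') - b(\zeta) - \langle V_b, \zeta' - \zeta \rangle \ge 0
\]
and, with $F_i,\Xi_s,f_i$ evaluated at the trial point,
\begin{gather*}
  S_{H_0} = F_0 + B_{H_0}, \quad S_{q_s} = \Xi_s + B_{q_s}, \quad S_{h_i} = f_i + B_{h_i}, \quad
  S_{g_j} = -f_j + B_{g_j}, \\
  S_{G_i} = \dot{y}_i - F_i + B_{G_i}, \quad S_{H_i} = -\dot{y}_i + F_i + B_{H_i}, \quad 1 \le i \le n.
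\end{gather*}
Each of these has the form $S_b = K_b - \langle V_b, \zeta' - \zeta \rangle$, where $K_b$ is convex in $z$ and does not
depend on $V$. Put $\omega(z;w;V) = \int S_{H_0}\,d\mu + S_{h_0}$,
\[
  \Gamma(z;w;V) = \sum_{i=1}^n \int_0^T \max\{\overline{S_{G_i}},\overline{S_{H_i}}\}\,dt
  + \sum_{s \in \mathcal{M}} \int [S_{q_s}]_+\,d\mu + \sum_{i \in \mathcal{I}} [S_{h_i}]_+
  + \sum_{j \in \mathcal{E}} \max\{S_{h_j},S_{g_j}\},
\]
and $Q_c = \omega + c\Gamma$. For $w \in X$ the trial pairs are just the elements of $X$. Then $\Gamma$ is the function
used in \cite{D}, and $Q_c$ differs from the one used there by an immaterial additive constant. In this case
$\omega \ge J$ and $\Gamma \ge \varphi$, with equalities at $z = w$.

We call $w$ \emph{admissible}, and define the set $A(w)$ of admissible trial pairs, in two cases. If $w \in X_0$, then
$A(w) = X_0$. If $X_0$ is standard, $e(x) \in C$, and $\mu_t(U) = 1$ a.e., then $A(w)$ consists of all trial pairs with
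$e(y) \in C$ and $v \in U$ $\mu$-a.e. The definitions agree when both apply.

\begin{definition} \label{def:Critical}
Let $\varepsilon \ge 0$. An admissible $w$ is \emph{generalised $\varepsilon$-critical} for a value $c > 0$ if there is
a collection of subgradients $V$ at $w$ such that
\begin{equation} \label{eq:Critical}
  \Phi_c(w) \le Q_c(z;w;V) + \varepsilon \quad \forall z \in A(w).
\end{equation}
It is \emph{$\varepsilon$-critical} if it is feasible and \eqref{eq:Critical} holds with one $V$ for all large $c$. It
is \emph{$\varepsilon$-critical for the penalty term} if, for some $V$, one has
$\varphi(w) \le \Gamma(z;w;V) + \varepsilon$ for all $z \in A(w)$. We omit $\varepsilon$ when it is zero.
\end{definition}

For $w \in X_0$ these are exactly the notions of \cite[Defs.~1--3]{D}. For relaxed processes \eqref{eq:Critical} remains
a necessary optimality condition. Indeed, $Q_c(y,v;w;V) \ge \Phi_c(y,\mu')$, where $\mu'_t$ is the image of $\mu_t$
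under $v(t,\cdot)$. So a minimiser of $\Phi_c$ among admissible processes satisfies \eqref{eq:Critical} with
$\varepsilon = 0$.

Next we introduce majorants that contain no subgradients. For $\tau \in (0,1]$ put
\[
  B_b^\tau = b(\zeta') - b(\zeta) + \frac{b(\zeta + \tau(\zeta - \zeta')) - b(\zeta)}{\tau}, \qquad
  B_b^0 = b(\zeta') - b(\zeta) + b'(\zeta;\zeta - \zeta'),
\]
where $b'$ is the directional derivative. Then $B_b^0$ is the maximum of $B_b$ over $V_b \in \partial b(\zeta)$, and
$B_b^\tau$ decreases to $B_b^0$ as $\tau \downarrow 0$. For fixed $\tau > 0$ the function $B_b^\tau$ is Lipschitz
continuous in $(\zeta,\zeta')$ on bounded sets, uniformly in $t$. Replacing every $B_b$ by $B_b^\tau$ defines
$S_b^\tau$, $\omega^\tau(z;w)$, and $\Gamma^\tau(z;w)$ for $\tau \in [0,1]$. Thus $\omega \le \omega^0 \le \omega^\tau$
and $\Gamma \le \Gamma^0 \le \Gamma^\tau$.

In $\omega^0$ and $\Gamma^0$ the subgradients are chosen separately for each trial pair. Nevertheless, a single
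collection gives the same infimum.

\begin{proposition} \label{prp:Selection}
For any admissible $w$ and $a \ge 0$ there is a collection of subgradients $V$ at $w$ such that
\[
  \inf_{z \in A(w)} (a\omega + \Gamma)(z;w;V) = \inf_{z \in A(w)} (a\omega^0 + \Gamma^0)(z;w).
\]
\end{proposition}

\begin{proof}
We use the following minimax theorem (Fan~\cite{Fan}). Let $A$ be a nonempty convex set and $M$ a nonempty compact
convex subset of a Hausdorff topological vector space. If $L \colon A \times M \to \mathbb{R}$ is convex in the first
variable and affine and continuous in the second one, then $\inf_A \max_M L = \max_M \inf_A L$.

The function $\Gamma$ is not concave in $V$, so we first apply the usual homogenising change of variables. Consider
nonnegative weights $\lambda = (\lambda_b)_{b \in \mathcal{B}}$ satisfying
\[
  \lambda_{H_0} = \lambda_{h_0} = a, \quad \lambda_{G_i} + \lambda_{H_i} = 1, \quad \lambda_{q_s} \le 1, \quad
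  \lambda_{h_i} \le 1 \enspace (i \in \mathcal{I}), \quad
  \lambda_{h_j} + \lambda_{g_j} = 1 \enspace (j \in \mathcal{E}).
\]
Here $\lambda_{G_i},\lambda_{H_i} \in L^\infty(0,T)$ for $1 \le i \le n$, $\lambda_{q_s} \in L^\infty(\mu)$, and the
other weights are numbers. Let $M$ be the set of all pairs $(\lambda,W)$ with measurable
$W_b \in \lambda_b\,\partial b(\zeta)$. This inclusion is equivalent to the countably many linear inequalities
\[
  \langle W_b,d \rangle \le \lambda_b\,b'(\zeta;d) \quad \text{a.e., for all vectors $d$ with rational coordinates},
\]
whose coefficients are essentially bounded. Hence $M$ is convex, bounded, and weakly${}^*$ closed, and therefore
weakly${}^*$ compact. Define
\[
  L(z;\lambda,W) = \sum_{b \in \mathcal{B}} \int \big(\lambda_b K_b - \langle W_b,\zeta' - \zeta \rangle\big)\,d\mu,
\]
omitting the integral for endpoint functions. This function is convex in $z$, and affine and weakly${}^*$ continuous in
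$(\lambda,W)$.

The sets $\partial b(\zeta)$, and the sets of maximisers of $B_b$ over them, are nonempty, compact, and measurable in
$(t,u)$. So they have measurable selections (Rockafellar and Wets~\cite[Thms.~14.37 and 14.56]{RockafellarWets}). Given
$(\lambda,W) \in M$, put $V_b = W_b/\lambda_b$ where $\lambda_b > 0$, and use any selection elsewhere. Then
$L = \sum_b \int \lambda_b S_b\,d\mu$, whence
\begin{equation} \label{eq:Sandwich}
  L(z;\lambda,W) \le (a\omega + \Gamma)(z;w;V) \le (a\omega^0 + \Gamma^0)(z;w) \quad \forall z \in A(w).
\end{equation}
Conversely, fix $z$. Choose $V$ with $B_b = B_b^0$ for all $b$, choose weights attaining all maxima in $\Gamma$, and put
$W_b = \lambda_b V_b$. This shows that $\max_M L(z;\cdot) = (a\omega^0 + \Gamma^0)(z;w)$. By the minimax theorem some
$(\lambda,W) \in M$ satisfies $\inf_z L(z;\lambda,W) = \inf_z (a\omega^0 + \Gamma^0)(z;w)$, and \eqref{eq:Sandwich}
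completes the proof.
\end{proof}

Given points $z_k \in X_0$ and collections of subgradients $V_k$ at them, we write $\varphi_k = \varphi(z_k)$,
$\omega_k = \omega(\cdot;z_k;V_k)$, and $\Gamma_k = \Gamma(\cdot;z_k;V_k)$. The analysis below rests on inequalities of
the form
\begin{equation} \label{eq:Basic}
  a_k J(z_k) + \varphi_k \le a_k \omega_k(z) + \Gamma_k(z) + \gamma_k \quad \forall z \in X_0,
\end{equation}
with bounded sequences $a_k,\gamma_k \ge 0$.

\begin{proposition} \label{prp:Closed}
Let $\{z_k\} \subset X_0$ be bounded in $L^\infty$ and satisfy \eqref{eq:Basic}.
\begin{enumerate}
\item The sequence $\{\varphi_k\}$ is bounded, and $\{z_k\}$ has a relaxed limit point.
\item Let $z_k \to w$, $a_k \to a$, and $\limsup \gamma_k \le \gamma$. If $w \in X_0$ or $X_0$ is standard, then $w$ is
admissible and there is a collection of subgradients $V$ at $w$ such that
\[
  aJ(w) + \varphi(w) \le (a\omega + \Gamma)(z;w;V) + \gamma \quad \forall z \in A(w).
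\]
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $z$ the numbers $\omega_k(z)$ and $\Gamma_k(z)$ do not involve $\dot{x}_k$ and are bounded. By
\eqref{eq:Basic}, $\{\varphi_k\}$ is bounded, and hence so is $\{\|\dot{x}_k\|_1\}$. Helly's selection theorem and the
theorem on Young measures give the first statement.

In the second statement admissibility is clear. It suffices to prove that
\begin{equation} \label{eq:TauIneq}
  aJ(w) + \varphi(w) \le (a\omega^\tau + \Gamma^\tau)(z;w) + \gamma \quad \forall z \in A(w), \ \tau \in (0,1],
\end{equation}
since one can then let $\tau \downarrow 0$ by dominated convergence and apply Proposition~\ref{prp:Selection}. Fix
$\tau$ and $z = (y,v)$. In view of \eqref{eq:lsc} and \eqref{eq:Basic}, inequality \eqref{eq:TauIneq} follows once we
find $z'_k \in X_0$ with
\begin{equation} \label{eq:Recovery}
  \omega^\tau(z'_k;z_k) \to \omega^\tau(z;w), \qquad \Gamma^\tau(z'_k;z_k) \to \Gamma^\tau(z;w).
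\end{equation}

\textbf{Case I: $w \in X_0$.} The base points are uniformly bounded and converge in $L^1$ and at the endpoints. Since
$B_b^\tau$ is Lipschitz continuous in the base point, $z'_k = z$ satisfies \eqref{eq:Recovery}.

\textbf{Case II: $X_0$ is standard.} By (D) and dominated convergence, it is enough to prove \eqref{eq:TauIneq} for
bounded continuous $v \colon [0,T] \times \mathbb{R}^m \to U$. Put $v_k(t) = v(t,u_k(t))$ and
\[
  M_i = \tfrac12(S^\tau_{G_i} + S^\tau_{H_i}), \quad N_i = \tfrac12(S^\tau_{G_i} - S^\tau_{H_i}),
  \quad \text{so that} \quad \max\{S^\tau_{G_i},S^\tau_{H_i}\} = M_i + |N_i|.
\]
Note that $M_i$ and $N_i - \dot{y}_i$ are functions of $(\zeta,\zeta',t)$ only. Let $M_k(t),N_k(t) \in \mathbb{R}^n$ be
these expressions for the base pair $z_k$ and the trial pair $(y,v_k)$. Let $\overline{M},\overline{N}$ be the
$\mu_t$-averages of the same expressions for $w$ and $(y,v)$. By \eqref{eq:Young}, $M_k \to \overline{M}$ and
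$N_k \to \overline{N}$ weakly${}^*$. We absorb the oscillations of $N_k$ into the derivative of the trial trajectory:
\[
  y_k = y + P(\overline{N} - N_k), \qquad z'_k = (y_k,v_k).
\]
Then $e(y_k) = e(y)$, so $z'_k \in X_0$, and $y_k \to y$ uniformly. Replacing $y$ by $y_k$ turns $N_k$ into
$\overline{N} + o(1)$ and $M_k$ into $M_k + o(1)$, uniformly in $t$. Therefore the $i$-th dynamic term of
$\Gamma^\tau(z'_k;z_k)$ converges to
\[
  \int_0^T \big(\overline{M_i} + |\overline{N_i}|\big)\,dt
  = \int_0^T \max\{\overline{S^\tau_{G_i}},\overline{S^\tau_{H_i}}\}\,dt.
\]
The other integral terms of $\omega^\tau$ and $\Gamma^\tau$ do not contain $\dot{y}_k$ and converge by \eqref{eq:Young}.
The endpoint terms converge by continuity. This proves \eqref{eq:Recovery}.
\end{proof}

\section{Boosted steering exact penalty DCA}
\label{sect:Method}

Let us recall B-STEP-DCA \cite[Algorithmic Pattern~1]{D}. It starts from $z_0 \in X_0$ and $c_0 > 0$, and uses
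parameters $\eta_1,\eta_2 \in (0,1)$ and positive tolerances $\varepsilon_\varphi$, $\varepsilon_{feas}$,
$\varepsilon_k$, $\nu_k$. Denote by $z_k[c]$ the computed $\varepsilon_k$-minimiser of $\omega_k + c\Gamma_k$ on $X_0$.
It is recomputed whenever $c$ is increased, and $c$ is left unchanged if the test at hand already holds. Iteration $k$
is as follows.

\begin{description}
\item[Step 1.] Choose a collection of subgradients $V_k$ at $z_k$, put $c = c_k$, and compute $z_k[c]$. If
$\Gamma_k(z_k[c]) \le \varepsilon_\varphi$, go to Step~4.

\item[Step 2.] Find an $\varepsilon_k$-minimiser $\widehat{z}_k$ of $\Gamma_k$ on $X_0$. If
$\Gamma_k(\widehat{z}_k) < \varphi_k$, go to Step~3. Otherwise increase $c$ until
$\Gamma_k(z_k[c]) \le \varphi_k + \varepsilon_{feas}$, and go to Step~4.

\item[Step 3.] Increase $c$ until $\Gamma_k(z_k[c]) - \varphi_k \le \eta_1(\Gamma_k(\widehat{z}_k) - \varphi_k)$.

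\item[Step 4.] Increase $c$ until
\begin{equation} \label{eq:Step4}
  (\omega_k + c\Gamma_k)(z_k[c]) - \Phi_c(z_k) \le c\eta_2\big(\Gamma_k(z_k[c]) - \varphi_k\big),
\end{equation}
and put $c_{k+1} = c$.

\item[Step 5.] Perform a nonmonotone line search from $z_k[c_{k+1}]$ along $z_k[c_{k+1}] - z_k$, possibly with zero
step. All we use is that its result $z_{k+1}$ satisfies
$\Phi_{c_{k+1}}(z_{k+1}) \le \Phi_{c_{k+1}}(z_k[c_{k+1}]) + \nu_k$.
\end{description}

We keep the standing Assumptions~2--5 of \cite{D}, under which all inner loops are finite \cite[Thm.~1]{D}.

\begin{assumption} \label{assumpt:Method}
All computed points satisfy $(\omega_k + c\Gamma_k)(z_k[c]) \le \Phi_c(z_k)$ and $z_{k+1} \in X_0$. The number
$\beta = \inf_{X_0} \Phi_{c_0}$ is finite. Each increase of $c$ is at least a fixed $\varkappa > 0$.
\end{assumption}

\section{Convergence analysis}
\label{sect:Convergence}

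Throughout this section $\{z_k\}$ is an infinite sequence generated by B-STEP-DCA and, as in \cite[Thm.~4]{D},
\begin{equation} \label{eq:Tolerances}
  \sum_{k=0}^\infty \nu_k < \infty, \qquad \varepsilon^* := \limsup_{k \to \infty} \varepsilon_k < \infty.
\end{equation}
Put $c_* = \lim c_k \in (0,\infty]$. If $c_* < \infty$, then $c_k = c_*$ for all large $k$.

\subsection{Behaviour of the penalty function}

Denote the decrease of the majorant by
$\delta_k = \Phi_{c_{k+1}}(z_k) - (\omega_k + c_{k+1}\Gamma_k)(z_k[c_{k+1}]) \ge 0$. By the definition of
$z_k[c_{k+1}]$, inequality \eqref{eq:Basic} holds with
\begin{equation} \label{eq:Choice}
  a_k = \frac{1}{c_{k+1}}, \qquad \gamma_k = \frac{\delta_k + \varepsilon_k}{c_{k+1}}.
\end{equation}
To allow for unbounded $c_k$ we use the familiar device of rescaling the penalty function. For $c_k > c_0$ let
\[
  \Psi_k = \frac{\Phi_{c_k}(z_k) - \beta}{c_k - c_0} = \varphi_k + \frac{\Phi_{c_0}(z_k) - \beta}{c_k - c_0}
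  \ge \varphi_k.
\]

\begin{lemma} \label{lem:Descent}
One has $\sum_k \delta_k/c_{k+1} < \infty$. If $J$ is bounded below on $X_0$, then $\{\varphi_k\}$ is bounded.
\end{lemma}

\begin{proof}
Step~5 and the inequality $\Phi_c \le \omega_k + c\Gamma_k$ give
\[
  \Phi_{c_{k+1}}(z_{k+1}) \le \Phi_{c_{k+1}}(z_k) - \delta_k + \nu_k.
\]
If $c_k \equiv c_0$, both claims follow by summation. Otherwise $c_l > c_0$ for some $l$. For $k \ge l$, subtract
$\beta$ and divide by $c_{k+1} - c_0$. Since $\Phi_{c_0}(z_k) \ge \beta$ and $c_{k+1} \ge c_k$, we get
\[
  0 \le \Psi_{k+1} \le \Psi_k - \frac{\delta_k}{c_{k+1}} + \frac{\nu_k}{c_l - c_0}.
\]
Summation again gives both claims.
\end{proof}

\subsection{Convergence to critical points}

We now come to the main result. It assumes no differentiability of any function in $(\mathcal{P})$.

\begin{theorem} \label{thrm:Main}
Let $\{z_k\}$ be generated by B-STEP-DCA and let \eqref{eq:Tolerances} hold. Then every subsequence of $\{z_k\}$ that is
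bounded in $L^\infty$ has a relaxed limit point. Let $w$ be any relaxed limit point of $\{z_k\}$, and suppose that
$w \in X_0$ or that $X_0$ is standard.
\begin{enumerate}
\item If $c_* < \infty$, then $w$ is generalised $\varepsilon^*$-critical for the value $c_*$, and it is
$\varepsilon^*$-critical if it is feasible. Moreover, $w$ is $\max\{\varepsilon_\varphi,\varepsilon^*\}$-critical for
the penalty term.
\item If $c_* = \infty$, then $w$ is critical for the penalty term.
\end{enumerate}
In particular, if $\{u_k\}$ is bounded in $L^\infty$, these conclusions hold, with arbitrary $X_0$, for every limit
point $w \in X$ of $\{z_k\}$ in $W^{1,1} \times L^1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Descent}, the sequences \eqref{eq:Choice} satisfy $a_k \to 1/c_*$ and
$\limsup \gamma_k = \varepsilon^*/c_*$, where $1/\infty = 0$. Proposition~\ref{prp:Closed}, applied to subsequences,
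gives the existence of relaxed limit points. It also gives a collection $V$ with
\[
  \frac{1}{c_*}J(w) + \varphi(w) \le \frac{1}{c_*}\omega(z;w;V) + \Gamma(z;w;V) + \frac{\varepsilon^*}{c_*}
  \quad \forall z \in A(w).
\]
For $c_* = \infty$ this is the second statement. For $c_* < \infty$ it is \eqref{eq:Critical} with $c = c_*$ and
$\varepsilon = \varepsilon^*$. If $w$ is feasible, then $\Phi_c(w)$ does not depend on $c$, while $Q_c$ is nondecreasing
in $c$. So \eqref{eq:Critical} holds for all $c \ge c_*$.

It remains to treat the penalty term when $c_* < \infty$. For large $k$ the parameter is not increased, so the point
$z_k^+ = z_k[c_*]$ of Step~1 passes every test of Steps~2--4 applied to it. By \eqref{eq:Step4},
\[
  \varphi_k - \Gamma_k(z_k^+) \le \eta_1\delta'_k, \qquad \text{where } \delta'_k := \frac{\delta_k}{c_*\eta_1\eta_2} \to 0.
\]
If Step~2 is skipped, then $\varphi_k \le \varepsilon_\varphi + \delta'_k$. If Step~2 is executed, then
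$\varphi_k - \Gamma_k(\widehat{z}_k) \le \delta'_k$, since either this difference is nonpositive or the test of Step~3
holds. Thus for all large $k$
\begin{equation} \label{eq:Alternative}
  \varphi_k \le \varepsilon_\varphi + \delta'_k \qquad \text{or} \qquad
  \varphi_k \le \inf_{X_0} \Gamma_k + \varepsilon_k + \delta'_k.
\end{equation}
As $\Gamma_k \ge 0$, inequality \eqref{eq:Basic} holds with $a_k = 0$ and
$\gamma_k = \max\{\varepsilon_\varphi,\varepsilon_k\} + \delta'_k$. Proposition~\ref{prp:Closed} now completes the proof
of the first statement.

Finally, convergence in $W^{1,1} \times L^1$ with bounded controls implies convergence in the sense of relaxed
processes, and $X_0$ is closed. This gives the last assertion.
\end{proof}

\begin{remark}
For $c_* < \infty$ the last assertion contains \cite[Thm.~4]{D} without its differentiability assumption. For limit
points of bounded subsequences, the statements on the penalty term also sharpen \cite[Thm.~6]{D}. That theorem gives
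$(\varepsilon_\varphi + \varepsilon^*)$-criticality under the differentiability assumption, the condition
$\varkappa \ge 2$, and one of three further conditions on the iterates.
\end{remark}

\begin{remark} \label{rmrk:Bounded}
Boundedness of the iterates can be read off the data. Let $J$ be bounded below on $X_0$, let $|x(0)|$ and
$\|u\|_\infty$ be at most $R$ on $X_0$, and let $|F(x,u,t)| \le K(1+|x|)$ for $|u| \le R$. Then
$|x_k(t)| \le R + \varphi_k + K\int_0^t (1+|x_k|)\,ds$. By Lemma~\ref{lem:Descent} and Gr\"{o}nwall's inequality,
$\{z_k\}$ is bounded in $L^\infty$.
\end{remark}

\subsection{Strong convergence of control inputs}

Criticality of relaxed limit points is strong enough to exclude oscillations in an important class of problems. The
data may still be nonsmooth and nonconvex in $x$.

\begin{theorem} \label{thrm:Controls}
Let $X_0$ be standard, $\{z_k\}$ be bounded in $L^\infty$, $c_* < \infty$, and $\varepsilon^* = 0$. Suppose that, as
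functions of $u$, for all $x$ and a.e.\ $t$ the map $F$ is affine, $F_0$ is strictly convex, all $\Xi_s$ are convex, and
the integrands in $\mathcal{B}$ are differentiable. Then $\{u_k\}$ is relatively compact in $L^1$, and every feasible
relaxed limit point belongs to $X_0$ and is critical.
\end{theorem}

\begin{proof}
By Theorem~\ref{thrm:Main} it suffices to show that $\mu_t$ is a Dirac measure a.e.\ for every relaxed limit point
$w = (x,\mu)$. Let $\overline{u}(t)$ be the mean of $\mu_t$, and put $v_\theta = u + \theta(\overline{u} - u) \in U$ for
$\theta \in (0,1)$. Since $F$ is affine in $u$, the $\mu_t$-averages of $F(y,v_\theta)$ and $F(y,u)$ both equal
$F(y,\overline{u})$.

Let $r = x - \int_0^{\cdot} F(x,\overline{u})\,dt$, let $r_l$ be its piecewise linear interpolant on the uniform grid
with step $T/l$, and put $y_l = x - r + r_l \in W^{1,\infty}$. Then $e(y_l) = e(x)$, $y_l \to x$ boundedly a.e., and
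$\|\dot{r}_{l,i}\|_1 \le \Var(r_i)$. Substitute $(y_l,v_\theta)$ into \eqref{eq:Critical} with $c = c_*$ and
$\varepsilon = 0$. Bound the dynamic integrands by
$|\dot{y}_{l,i} - F_i(y_l,\overline{u})| + \overline{B_{G_i}} + \overline{B_{H_i}}$, bound $[S_{q_s}]_+$ by
$[\Xi_s]_+ + B_{q_s}$, and let $l \to \infty$. This yields
\[
  0 \le \int \big(F_0(x,v_\theta) - F_0(x,u)\big)\,d\mu
  + c_* \sum_s \int \big([\Xi_s(x,v_\theta)]_+ - [\Xi_s(x,u)]_+\big)\,d\mu + (1+c_*)\sum_b \int B_b\,d\mu.
\]
The last sum runs over the integrands in $\mathcal{B}$, with trial point $(x,v_\theta)$. It is $o(\theta)$ by
differentiability in $u$ and dominated convergence. The middle sum is nonpositive by convexity and Jensen's inequality.
The first term is at most $\theta\int (F_0(x,\overline{u}) - F_0(x,u))\,d\mu$. Dividing by $\theta \downarrow 0$ we
obtain $\int F_0(x,u)\,d\mu \le \int_0^T F_0(x,\overline{u})\,dt$. By strict convexity, $\mu_t$ is the Dirac measure at
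$\overline{u}(t)$ for a.e.\ $t$.
\end{proof}

\subsection{Boundedness of the penalty parameter}

In this subsection $X_0$ is standard. For a function $f = g - h$ with its given decomposition and a base point $\zeta$,
put $Df(d) = g'(\zeta;d) + h'(\zeta;-d)$. This is the support function of $\partial g(\zeta) - \partial h(\zeta)$, and
it is the usual derivative when $g$ and $h$ are differentiable at $\zeta$. We use a version of the classical condition
that there are no abnormal multipliers, imposed at feasible and infeasible points alike (cf.\ Ye et al.~\cite{Ye}).

\begin{definition} \label{def:Regular}
An admissible process $w = (x,\mu)$ is \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] The functions $G_i,H_i$, $1 \le i \le n$, are differentiable in $(x,u)$ at $(x(t),u,t)$ for $\mu$-a.e.\
$(t,u)$, and $g_j,h_j$, $j \in \mathcal{E}$, are differentiable at $e(x)$.
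\item[(R2)] Let $\psi \in L^\infty([0,T];\mathbb{R}^n)$, $\pi_s \in L^\infty(\mu)$, and
$\lambda \in \mathbb{R}^{\mathcal{I} \cup \mathcal{E}}$. Suppose that $\pi_s \ge 0$ and $\pi_s[-\Xi_s]_+ = 0$
$\mu$-a.e., that $\lambda_i \ge 0$ and $\lambda_i[-f_i]_+ = 0$ for $i \in \mathcal{I}$, and that
\begin{equation} \label{eq:Abnormal}
  \int \Big(\langle \psi,\dot{\xi} - DF(\xi,v-u) \rangle + \sum_{s \in \mathcal{M}} \pi_s D\Xi_s(\xi,v-u)\Big)\,d\mu
  + \sum_{i \in \mathcal{I} \cup \mathcal{E}} \lambda_i Df_i(e(\xi)) \ge 0
\end{equation}
for all $\xi \in W^{1,\infty}$ with $e(x+\xi) \in C$ and all $U$-valued $v \in L^\infty(\mu;\mathbb{R}^m)$. Then
$(\psi,\pi,\lambda) = 0$.
\end{itemize}
\end{definition}

Condition (R1) allows nonsmooth dynamics, as long as the process spends zero time on the kinks. It does not restrict the
cost or the inequality constraints. We also need a pointwise condition saying that violations of the mixed constraints
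can be reduced by changing the control. Put $\Xi_+ = \sum_s [\Xi_s]_+$ and fix $R > 0$.

\begin{assumption} \label{assumpt:Mixed}
There are $\kappa \in [0,1-\eta_2)$, $K > 0$, and a Borel map $(x,u,t) \mapsto \widetilde{u} \in U$ with the following
property. For a.e.\ $t$ and all $x \in \mathbb{R}^n$, $u \in U$ with $|x|,|u| \le R$, the base point $(x,u)$ and the
trial point $(x,\widetilde{u})$ satisfy
\[
  |\widetilde{u} - u| \le K\Xi_+(x,u,t), \qquad
  \sum_{s \in \mathcal{M}} [S^0_{q_s}]_+ + \sum_{i=1}^n (B^0_{G_i} + B^0_{H_i}) \le \kappa\,\Xi_+(x,u,t).
\]
\end{assumption}

\begin{remark}
If $\mathcal{M} = \emptyset$, the assumption holds for every $\eta_2$ with $\widetilde{u} = u$. In general it follows,
for small $\eta_2$, from a uniform Mangasarian--Fromovitz condition in $u$. Namely, let $\nabla_u G_i$ and
$\nabla_u H_i$, $1 \le i \le n$, exist and be continuous in $(x,u,t)$. Let there be $\alpha > 0$ and a Borel map $d$
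with $|d| \le 1$ and $u + d \in U$ such that $S^0_{q_s} \le [\Xi_s(x,u,t)]_+ - \alpha$ at the trial point $(x,u+d)$ for
all $s$. Take $\widetilde{u} = u + \theta\Xi_+ d$ with a small constant $\theta > 0$. By convexity the first sum is at
most $(1-\theta\alpha)\Xi_+$. By uniform continuity of the gradients the second one is at most $\theta\alpha\Xi_+/2$.
So any $\eta_2 < \theta\alpha/2$ will do.
\end{remark}

\begin{theorem} \label{thrm:Bounded}
Let $X_0$ be standard, let \eqref{eq:Tolerances} and Assumption~\ref{assumpt:Mixed} hold, and let
$\|x_k\|_\infty,\|u_k\|_\infty \le R$ for all $k$. Suppose that all relaxed limit points of $\{z_k\}$ are regular and
that, for some $K_0 > 0$,
\begin{equation} \label{eq:Relative}
  \varepsilon_k \le K_0\varphi(z_k) \quad \text{whenever } \varphi(z_k) > 0.
\end{equation}
Then the penalty parameter is increased only finitely many times, and all relaxed limit points are generalised
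$\varepsilon^*$-critical. If $\varepsilon^* = 0$, then also $\limsup \varphi(z_k) \le \varepsilon_\varphi$.
\end{theorem}

Condition \eqref{eq:Relative} can be enforced, since $\varphi(z_k)$ is known before iteration $k$ begins. Most of the
proof is contained in the following lemma, which does not refer to the method.

\begin{lemma} \label{lem:Degenerate}
Let Assumption~\ref{assumpt:Mixed} hold, and let points $z_k \in X_0$ with $\|x_k\|_\infty,\|u_k\|_\infty \le R$ and
$\varphi_k > 0$ converge to $w$. Suppose that \eqref{eq:Basic} holds with $a_k \to 0$, $\gamma_k \to 0$, and
$\limsup \gamma_k/\varphi_k \le \eta_2$. Then $w$ is not regular.
\end{lemma}

\begin{proof}
Suppose that $w = (x,\mu)$ is regular. We pass to subsequences without relabelling.

\textbf{1. Multipliers.} Consider the weakly${}^*$ compact convex set of triples $\sigma = (\psi,\pi,\lambda)$, where
$\psi_i,\pi_s \in L^\infty(0,T)$, $|\psi_i| \le 1$, $0 \le \pi_s \le 1$, $\lambda_i \in [0,1]$ for $i \in \mathcal{I}$,
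and $|\lambda_j| \le 1$ for $j \in \mathcal{E}$. For the base pair $z_k$ and a trial pair $z = (y,v)$ put
\begin{align*}
  L_k(z;\sigma) &= \int_0^T \Big(\langle \psi,\dot{y} - F \rangle + \sum_{s \in \mathcal{M}} \pi_s S_{q_s}
  + \sum_{i=1}^n (B_{G_i} + B_{H_i})\Big)\,dt \\
  &\quad + \sum_{i \in \mathcal{I}} \lambda_i S_{h_i} + \sum_{j \in \mathcal{E}} (\lambda_j f_j + B_{g_j} + B_{h_j}).
\end{align*}
The functions $G_i,H_i$ enter with the nonnegative coefficients $1 \mp \psi_i$, and $g_j,h_j$ with $1 \pm \lambda_j$. So
$L_k$ is convex in $z$. Also $\max_\sigma L_k(z;\sigma) \ge \Gamma_k(z)$. By \eqref{eq:Basic} and the minimax theorem
there is $\sigma_k = (\psi_k,\pi_k,\lambda_k)$ such that $L_k := L_k(\cdot;\sigma_k)$ satisfies
\begin{equation} \label{eq:Lagrangian}
  L_k(z) \ge \varphi_k - \gamma_k - a_k\big(\omega_k(z) - J(z_k)\big) \quad \forall z \in X_0.
\end{equation}
On the other hand,
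\[
  L_k(z_k) \le \varphi_k - \sum_s \int_0^T \pi_{ks}[-\Xi_s(z_k)]_+\,dt
  - \sum_{i \in \mathcal{I}} \lambda_{ki}[-f_i(e(x_k))]_+.
\]
Hence both subtracted sums tend to zero, and for every sequence $z'_k \in X_0$ bounded in $L^\infty$
\begin{equation} \label{eq:Test}
  \liminf_{k \to \infty} \big(L_k(z'_k) - L_k(z_k)\big) \ge 0.
\end{equation}

\textbf{2. Convergence of the multipliers.} We may suppose that $\lambda_k \to \lambda$ and $\psi_k \to \psi$
weakly${}^*$. For $z'_k = (x_k - P(\psi_k - \psi),u_k)$ the difference in \eqref{eq:Test} equals
\[
  -\int_0^T \langle \psi_k,\psi_k - \psi \rangle\,dt + o(1) = -\|\psi_k - \psi\|_2^2 + o(1).
\]
Thus $\psi_k \to \psi$ strongly in $L^2$.

We may also suppose that $(u_k,\pi_k)$ generates a Young measure. Let $\pi(t,u)$ be the conditional mean of its second
component given $(t,u)$. Then
\[
  \int_0^T \pi_{ks}(t)\chi(z_k(t),t)\,dt \to \int \pi_s(t,u)\chi(x(t),u,t)\,d\mu
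\]
for all locally bounded Carath\'{e}odory functions $\chi$. By Part~1, $(\psi,\pi,\lambda)$ satisfies the sign and
complementarity conditions in (R2).

\textbf{3. The limit is abnormal.} Fix $\xi$ with $e(x+\xi) \in C$, a bounded continuous $U$-valued $v$, and
$\tau \in (0,1]$. Add an affine function to $\xi$ to obtain $\xi_k$ with $e(x_k + \xi_k) = e(x+\xi)$. Then
$\xi_k \to \xi$ in $W^{1,\infty}$ and
\[
  z'_k = z_k + \tau\big(\xi_k,\,v(\cdot,u_k) - u_k\big) \in X_0.
\]
All $B_b$ enter $L_k$ with nonnegative coefficients and vanish at $z_k$. So \eqref{eq:Test} remains true when each
$B_b$ in $L_k(z'_k)$ is replaced by $B_b^1$. By Part~2 and \eqref{eq:Young} we can then pass to the limit in every term.
The limiting trial points are $\zeta + \tau d$, where $d = (\xi,v-u)$ for integrands and $d = e(\xi)$ for endpoint
functions, and
\[
  B_b^1 = b(\zeta + \tau d) + b(\zeta - \tau d) - 2b(\zeta).
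\]
Divide by $\tau$ and let $\tau \downarrow 0$, using dominated convergence. By (R1), $B_b^1/\tau \to 0$ for $b = G_i,H_i$,
$1 \le i \le n$, and for $b = g_j,h_j$, $j \in \mathcal{E}$. Furthermore,
\[
  \frac{\Xi_s(\zeta + \tau d) - \Xi_s(\zeta) + B^1_{q_s}}{\tau}
  = \frac{p_s(\zeta + \tau d) - p_s(\zeta)}{\tau} + \frac{q_s(\zeta - \tau d) - q_s(\zeta)}{\tau} \to D\Xi_s(d),
\]
and likewise for $f_i$, $i \in \mathcal{I}$. We obtain \eqref{eq:Abnormal}, which extends to measurable $v$ by (D). Now
(R2) gives $(\psi,\pi,\lambda) = 0$. By Part~2, with $\chi \equiv 1$,
\begin{equation} \label{eq:Vanish}
  \|\psi_k\|_1 + \|\pi_k\|_1 + |\lambda_k| \to 0.
\end{equation}
This is not yet a contradiction, since the multipliers may be of order one on small sets that carry the constraint
violation. We exclude this possibility in the remaining two parts.

\textbf{4. A step reducing infeasibility.} The sequence $\{\varphi_k\}$ is bounded by Proposition~\ref{prp:Closed}. We
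may suppose that either $\varphi_k \to 0$ or $\inf \varphi_k > 0$. Put $\theta_k = 1$ in the first case and
$\theta_k = \min\{1,\sqrt{\gamma_k} + 1/(k+1)\}$ in the second one. In both cases $\rho_k := \theta_k\varphi_k$ satisfies
\begin{equation} \label{eq:Rho}
  \rho_k \to 0, \qquad \limsup_{k \to \infty} \gamma_k/\rho_k \le \eta_2.
\end{equation}
Let $r_k = \dot{x}_k - F(z_k)$, and define $z'_k = (x'_k,u'_k) \in X_0$ by
\[
  u'_k = u_k + \theta_k\big(\widetilde{u}(z_k(\cdot),\cdot) - u_k\big), \qquad
  x'_k = x_k + P\big(F(x_k,u'_k) - F(z_k) - \theta_k r_k\big).
\]
This sequence is bounded in $L^\infty$, $e(x'_k) = e(x_k)$, and
\begin{equation} \label{eq:Restoration}
  \|u'_k - u_k\|_1 + \|x'_k - x_k\|_\infty + \|\dot{x}'_k - F(z'_k) - (1-\theta_k)r_k\|_\infty = O(\rho_k).
\end{equation}

Let $b$ be one of $G_i,H_i$, $1 \le i \le n$. Displaying the trial point as the argument of $B_b$, we claim that
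\begin{equation} \label{eq:Bregman}
  \int_0^T \big(B_b(x'_k,u'_k) - B_b(x_k,u'_k)\big)\,dt \le o(\rho_k).
\end{equation}
Let $\iota_1,\ldots,\iota_n$ be the coordinate vectors, and for $\tau \in (0,1]$ put
\[
  \Delta_\tau(x,u,t) = \frac{1}{\tau}\sum_{l=1}^n \big(b(x+\tau\iota_l,u,t) + b(x-\tau\iota_l,u,t) - 2b(x,u,t)\big).
\]
Fix $t$. Let $V$ be the $x$-part of the chosen subgradient of $b$ at $z_k(t)$, and $V'$ the $x$-part of any subgradient
at $z'_k(t)$. The integrand in \eqref{eq:Bregman} is at most $\langle V' - V,x'_k(t) - x_k(t) \rangle$. Each coordinate
of a subgradient lies between the backward and the forward difference quotients with step $\tau$. By the Lipschitz
continuity of $b$,
\[
  |V' - V| \le \Delta_\tau(z_k(t),t) + K_1\tau^{-1}|z'_k(t) - z_k(t)|,
\]
with $K_1$ independent of $k,t,\tau$. By \eqref{eq:Young} and \eqref{eq:Restoration}, the integral of the right-hand
side tends to $\int \Delta_\tau\,d\mu$ as $k \to \infty$. By (R1) this number tends to zero as $\tau \downarrow 0$.
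Since $\|x'_k - x_k\|_\infty = O(\rho_k)$, the claim follows.

\textbf{5. Contradiction.} Split $\varphi_k = \varphi_k^d + \varphi_k^m + \varphi_k^e$ into its dynamic, mixed, and
endpoint parts. By \eqref{eq:Vanish} and \eqref{eq:Restoration},
\[
  \int_0^T \langle \psi_k,\dot{x}'_k - F(z'_k) \rangle\,dt \le (1-\theta_k)\varphi_k^d + o(\rho_k).
\]
Since $e(x'_k) = e(x_k)$, the endpoint terms of $L_k(z'_k)$ are at most
\[
  \min\{1,|\lambda_k|\}\varphi_k^e \le (1 - \theta_k + \theta_k|\lambda_k|)\varphi_k^e
  = (1-\theta_k)\varphi_k^e + o(\rho_k).
\]
In the remaining terms, replacing $x'_k$ by $x_k$ costs at most $o(\rho_k)$ by \eqref{eq:Vanish},
\eqref{eq:Restoration}, and \eqref{eq:Bregman}. After this replacement their integrand is at most
$\sum_s [S_{q_s}]_+ + \sum_i (B_{G_i} + B_{H_i})$ at the trial point $(x_k,u'_k)$. This expression is convex in the trial
control. It equals $\Xi_+(z_k)$ at $u_k$ and is at most $\kappa\Xi_+(z_k)$ at $\widetilde{u}$. So its integral is at
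most $(1 - \theta_k(1-\kappa))\varphi_k^m$. Altogether,
\[
  L_k(z'_k) \le \varphi_k - (1-\kappa)\rho_k + o(\rho_k).
\]
Also $\omega_k(z'_k) - J(z_k) = O(\rho_k)$ and $a_k \to 0$. Thus \eqref{eq:Lagrangian} gives
$\liminf \gamma_k/\rho_k \ge 1 - \kappa > \eta_2$, which contradicts \eqref{eq:Rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Bounded}]
Every subsequence of $\{z_k\}$ has a relaxed limit point, which is regular. By Lemma~\ref{lem:Degenerate}, no
subsequence with $\varphi_k > 0$ can satisfy \eqref{eq:Basic} with $a_k \to 0$, $\gamma_k \to 0$, and
$\limsup \gamma_k/\varphi_k \le \eta_2$.

Suppose that $c_k \to \infty$. Then both sequences \eqref{eq:Choice} tend to zero, so no subsequence of $\{\varphi_k\}$
is bounded away from zero. Thus $\varphi_k \to 0$, and $\Psi_k \to 0$ because $\{J(z_k)\}$ is bounded. By
Assumption~\ref{assumpt:Method}, the point $z_k^+ = z_k[c_k]$ of Step~1 satisfies
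\[
  (c_k - c_0)\Gamma_k(z_k^+) = (\omega_k + c_k\Gamma_k)(z_k^+) - (\omega_k + c_0\Gamma_k)(z_k^+)
  \le \Phi_{c_k}(z_k) - \beta.
\]
Hence $\Gamma_k(z_k^+) \le \Psi_k \le \varepsilon_\varphi$ for large $k$, and Steps~2 and~3 are eventually skipped.
Consequently \eqref{eq:Step4} fails with $c = c_k$ for infinitely many $k$. For these $k$,
\[
  0 \ge (\omega_k + c_k\Gamma_k)(z_k^+) - \Phi_{c_k}(z_k) > c_k\eta_2\big(\Gamma_k(z_k^+) - \varphi_k\big)
  \ge -c_k\eta_2\varphi_k,
\]
and in particular $\varphi_k > 0$. Since $z_k^+$ is $\varepsilon_k$-optimal, \eqref{eq:Basic} holds with $a_k = 1/c_k$
and
\[
  \gamma_k = \eta_2\varphi_k + \varepsilon_k/c_k \le (\eta_2 + K_0/c_k)\varphi_k.
\]
This was ruled out above. So $c_* < \infty$, and Theorem~\ref{thrm:Main} applies.

Finally, let $\varepsilon^* = 0$ and suppose that $\limsup \varphi_k > \varepsilon_\varphi$. Then the second alternative
in \eqref{eq:Alternative} holds along a subsequence with $\varphi_k > \varepsilon_\varphi$. That is \eqref{eq:Basic}
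with $a_k = 0$ and $\gamma_k \to 0$, which was also ruled out.
\end{proof}

For free-endpoint problems no hypotheses on the behaviour of the iterates remain.

\begin{corollary}
Let $X_0$ be standard with compact $U$ and $C = \{x^0\} \times \mathbb{R}^n$, and let
$\mathcal{I} = \mathcal{E} = \mathcal{M} = \emptyset$. Suppose that $G_i,H_i$, $1 \le i \le n$, are differentiable in
$(x,u)$, that $|F| \le K(1+|x|)$ for $u \in U$, and that $J$ is bounded below on $X_0$. Choose summable $\nu_k$ and
$\varepsilon_k \to 0$ satisfying \eqref{eq:Relative}. Then $c_k$ is eventually constant, every subsequence of $\{z_k\}$
has a relaxed limit point, and each such point $w$ is generalised critical with $\varphi(w) \le \varepsilon_\varphi$.
\end{corollary}

\begin{proof}
The iterates are bounded by the argument of Remark~\ref{rmrk:Bounded}. Every admissible process is regular: in
\eqref{eq:Abnormal} take $v = u$ and the solution of $\dot{\xi} = \overline{\nabla_x F}\,\xi - \psi$, $\xi(0) = 0$, to
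get $\psi = 0$. Now apply Theorems~\ref{thrm:Main} and~\ref{thrm:Bounded} and \eqref{eq:lsc}.
\end{proof}

\section{Examples}
\label{sect:Examples}

In all examples $T = n = 1$, the line search step is zero, and $\{\nu_k\}$ is summable. Unspecified components of the
cost and the dynamics are zero, and unspecified constraints are absent.

\begin{example}[weak limits of subgradients do not certify criticality]
Let $m = 1$, $G_0 = u$, $p_1 = 0$, $q_1 = |u|$, and $c_0 = 2$. Let $X_0$ consist of the pairs with $x \equiv 0$ and
constant $u \in [-1,1]$. At $z_k = 0$ choose the subgradient $(0,\sign\sin 2\pi(k+1)t)$ of $q_1$. Then
$Q_2 = u + |u|$ on $X_0$, so the method can generate $z_k \equiv 0$ with exact solutions of the subproblems. The
subgradients converge weakly to zero. For the zero subgradient $Q_c = u$, which is not minimised at the origin for any
$c$.
\end{example}

\begin{example}[strong limit points may be absent, and weak ones noncritical]
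Let $m = 2$, $C = \mathbb{R}^2$, $U$ be the unit disc, and $H_0 = \max\{|u|^2,(1+u_1)/8\}$. Put $x_k \equiv 0$ and
\[
  u_k(t) = r_k(\cos\vartheta_k t,\sin\vartheta_k t), \qquad r_k = \prod_{j \ge k} \cos\frac{1}{j+2}, \qquad
  \vartheta_k = \sum_{0 \le j < k} \frac{1}{j+2}.
\]
Here $1/2 < r_k \uparrow 1$ and $\vartheta_k \to \infty$. Near $u_k(t)$ one has $H_0 = |u|^2$, so
$\omega_k = r_k^2 - 2\int_0^1 \langle u_k,u \rangle\,dt$. Moreover, $\langle u_k(t),u_{k+1}(t) \rangle \ge r_k^2$ and
$\Gamma_k(z_{k+1}) = 0$. Hence $z_{k+1}$ satisfies Assumption~\ref{assumpt:Method}, passes the tests of Steps~1 and~4
with $c = c_0$, and is $\varepsilon_k$-optimal for $\varepsilon_k = 2r_k(1-r_k) \to 0$.

All hypotheses of \cite[Thm.~4]{D} hold. However, $u_k \to 0$ weakly and $|u_k| \to 1$, so there are no strong limit
points. At the weak limit $\omega = -\frac18 - \frac18\int_0^1 u_1\,dt$, so it is not generalised $\varepsilon$-critical
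for any $c$ and any $\varepsilon < 1/8$. The relaxed limit has $\mu_t$ uniform on the unit circle, and it is critical by
Theorem~\ref{thrm:Main}.
\end{example}

\begin{example}[condition \eqref{eq:Relative} cannot be dropped]
Let $m = 1$, $C = \mathbb{R}^2$, $U = [-1,1]$, $G_0 = u$, and $G_1 = H_1 = u^2$. All admissible processes are regular,
and $\Gamma_k(x,u) = \int_0^1 (|\dot{x}| + (u-u_k)^2)\,dt$. Let each increase double $c$, and let
$c_0 \ge \max\{2,\varepsilon_\varphi^{-1/2}\}$. We claim that the method can generate
\[
  c_k = 2^k c_0, \qquad x_k(t) = \frac{2t}{c_k^2}, \qquad u_k \equiv \frac{1}{2c_k}, \qquad
  \text{with } \varepsilon_k = \frac{9}{4c_k}.
\]
For $c \ge c_k$ the minimum of $\omega_k + c\Gamma_k$ is $u_k - 1/(4c)$. For $c = c_k$ the point $(0,u_k + 1/c_k)$ has
the value $u_k + 2/c_k = \Phi_{c_k}(z_k)$, so it can serve as $z_k[c_k]$. At this point $\Gamma_k = c_k^{-2}$, which is
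at most $\varepsilon_\varphi$ and less than $\varphi_k$. Thus the method goes to Step~4, where \eqref{eq:Step4} fails.

For $c = 2c_k$ the point $z_{k+1}$ is $(1/c_k)$-optimal. It satisfies $\omega_k(z_{k+1}) < J(z_k)$ and
$\Gamma_k(z_{k+1}) = \frac{9}{16}c_k^{-2} < \varphi_k$, so \eqref{eq:Step4} holds. This proves the claim.

The tolerances are summable, but $c_k \to \infty$. The iterates converge to the feasible point $(0,0)$, which is not
critical. In particular, the first statement of Theorem~\ref{thrm:Main} does not extend to $c_* = \infty$.
\end{example}

\begin{example}[Assumption~\ref{assumpt:Mixed} cannot be dropped]
Let $C = \mathbb{R}^2$, $U = \{0\}$, $p_1 = x - t$, $q_1 = 0$, $g_0 = x(0)^2/2 - x(0)$, and $h_0 = x(0)^2/2$. This is a
linear problem with a pure state constraint. Every admissible process is regular: $\xi \equiv -1$ in
\eqref{eq:Abnormal} gives $\pi = 0$, and then $\psi = 0$. Start from $x_0 \equiv 1$, $c_0 = 2$, and solve all
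subproblems exactly, so that $\varepsilon_k$ can be chosen to satisfy \eqref{eq:Relative}.

One has $\Gamma_k(x) = \varphi(x) \ge \int_0^1 [x(0) - t]_+\,dt$, with equality for constant $x$. Hence for constant
$x_k \in (1/c,1]$ the subproblem is solved by the constant $(1+x_k)/(1+c) \in (1/c,x_k)$. By induction the iterates are
strictly decreasing constants with $x_k > 1/c_k$. If $c_k$ were eventually equal to $c$, then $x_k \to 1/c$. Dividing
\eqref{eq:Step4} by $x_k - x_{k+1}$ would give
\[
  1 \le c(1-\eta_2)\frac{x_k + x_{k+1}}{2} \to 1 - \eta_2,
\]
which is impossible. So $c_k \to \infty$.
\end{example}

\section{Conclusions}

We showed that the convergence theorem for B-STEP-DCA holds for fully nonsmooth data. For standard sets $X_0$ it extends
to relaxed limit points, which exist whenever the iterates are bounded. We also gave conditions under which the original
steering rules increase the penalty parameter only finitely often.

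Our results concern the $L_1$ penalty term, and we make no claim about its $L_\infty$ variant.
Theorem~\ref{thrm:Bounded} does not cover processes that slide along kinks of the dynamics, and its conclusion can fail
for pure state constraints. It remains open under which conditions feasible limit points satisfy a maximum principle
when the penalty parameter diverges.

\begin{thebibliography}{99}

\bibitem{Ball} J.~M. Ball. A version of the fundamental theorem for Young measures. In \emph{PDEs and Continuum Models
of Phase Transitions}, Lecture Notes in Physics 344, pages 207--215. Springer, 1989.

\bibitem{BonalliLewPavone} R.~Bonalli, T.~Lew, and M.~Pavone. Analysis of theoretical and numerical properties of
sequential convex programming for continuous-time optimal control. arXiv:2009.05038.

\bibitem{ByrdNocedalWaltz} R.~H. Byrd, J.~Nocedal, and R.~A. Waltz. Steering exact penalty methods for nonlinear
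programming. \emph{Optim. Methods Softw.}, 23:197--213, 2008.

\bibitem{D} M.~V. Dolgopolik. An adaptive exact penalty method for nonsmooth optimal control problems with nonsmooth
nonconvex state and control constraints. arXiv:2302.09343.

\bibitem{D_finite} M.~V. Dolgopolik. Steering exact penalty DCA for nonsmooth DC optimisation problems with equality and
inequality constraints. arXiv:2107.01433.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem{Khanh} P.~D. Khanh, V.~V.~H. Khoa, B.~S. Mordukhovich, D.~B. Tran, and N.~V. Vo. Inexact DC algorithms in
Hilbert spaces with applications to PDE-constrained optimization. arXiv:2601.06622.

\bibitem{MaynePolak} D.~Q. Mayne and E.~Polak. An exact penalty function algorithm for control problems with state and
control constraints. \emph{IEEE Trans. Automat. Control}, 32:380--387, 1987.

\bibitem{PhamDinhLeThi} T.~Pham Dinh and H.~A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms
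and applications. \emph{Acta Math. Vietnam.}, 22:289--355, 1997.

\bibitem{PytlakVinter} R.~Pytlak and R.~B. Vinter. A feasible directions algorithm for optimal control problems with
state and control constraints: convergence analysis. \emph{SIAM J. Control Optim.}, 36:1999--2019, 1998.

\bibitem{RockafellarWets} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{WilliamsonPolak} L.~J. Williamson and E.~Polak. Relaxed controls and the convergence of optimal control
algorithms. \emph{SIAM J. Control Optim.}, 14:737--756, 1976.

\bibitem{Ye} J.~J. Ye, X.~Yuan, S.~Zeng, and J.~Zhang. Difference of convex algorithms for bilevel programs with
applications in hyperparameter selection. arXiv:2102.09006.

\end{thebibliography}

\end{document}
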